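\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bth}{\widehat{\boldsymbol\theta}}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\pto}{\overset{p}{\to}}

\begin{document}

\title{\bf A Short Proof That Orthogonalized Estimators Have Independent Increments in Group Sequential Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized trials with interim analyses usually rely on stopping boundaries that presuppose independent increments. Covariate adjusted estimators can lack this property. Van Lancker, Betz and Rosenblum showed that it is restored, with no loss of asymptotic precision, by orthogonalizing the sequence of estimators. We give a short proof of their theorem. The orthogonalized estimators minimize one quadratic form over an increasing sequence of affine sets. Pythagoras' identity for these sets, evaluated at three points, shows that estimating the weights has no first order effect, that the increments are independent, and that the variance does not increase. The minimization is never solved, and no matrix is inverted or factorized.
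\end{abstract}

\section{Introduction}\label{sec:intro}

Many clinical trials examine their data several times, so that they can stop as soon as the evidence is convincing. Such a plan is known as a group sequential design. The usual stopping boundaries \citep[e.g.,][]{lan1983} are calibrated to test statistics with independent increments; see \citet{kim2020} for a review. Efficient estimators have this property \citep{scharfstein1997,jennison1997}, but covariate adjusted estimators built on misspecified working models need not. \citet{vbr2022} removed this obstacle by replacing each estimator with the combination of current and earlier estimators that has the smallest estimated variance. Their Theorem~1 says that the new sequence is regular and asymptotically linear (RAL), has independent increments, loses no precision, and has convergent and non-decreasing information.

We know of two earlier arguments. The first is the original one. It is motivated by a projection heuristic and treats the conclusions separately. The optimal coefficients are found by matrix differentiation, their estimation is handled by a Taylor expansion, independent increments are checked by expanding in the increments of the original estimators, and the variances are compared through a Cholesky factorization. The second and shorter argument is due to \citet{tsiatis2025}. For a known covariance matrix of full rank, they characterize the sequential linear combinations that have independent increments. To reach the orthogonalized statistics, they find the optimal coefficients by the Cauchy--Schwarz inequality and use an identity between generalized inverses of nested blocks of the covariance matrix.

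We show that the optimal coefficients are not needed. The candidate weights at analysis $k$ form an affine set, which contains three points of interest: the estimated weights, the optimal weights of any earlier analysis, and the weights of the original estimator. Writing Pythagoras' identity at these points gives, in turn, asymptotic linearity, independent increments and the variance comparison.

The ingredients are known, and our contribution is the reduction of the theorem to this one identity. That a minimum variance estimator is uncorrelated with its difference from any competitor is classical \citep{rao1973,hausman1978}, and is also the reason why efficient estimators have independent increments. Minimum variance weights that sum to one appear in \citet{bates1969}. For a single set of weights, \citet[Equation~(10) and Theorem~3.1]{lavancier2016} record the identity and bound the effect of estimating the weights by a relative error of quadratic forms; our inequality \eqref{eq:sandwich} is a version of their idea. That an earlier orthogonalized estimator remains a candidate later on was noticed by \citet{vbr2022}, who use it for monotonicity of the information.

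Section~\ref{sec:notation} fixes the notation and assumptions. Section~\ref{sec:GSD} recalls the method and states the theorem, and Section~\ref{sec:disc} compares the proofs. The complete proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:conv}, which the proof does not use, shows that three conventions taken over from the original proof cannot be dropped.

\section{Data, Estimand and Original Estimators}\label{sec:notation}

\subsection{Data and Estimand}

We work in the setting of \citet{vbr2022}. The participants' data $X_1,\dots,X_n$ are independent draws from $P_0$, and are analyzed at fixed times $t_1<\dots<t_K$. The estimand $\theta$ is real valued and pathwise differentiable. For a submodel $\{P_h\}$ that is differentiable in quadratic mean at $P_0$ with score $S$, we write $\dot\theta(S)$ for the derivative of $\theta(P_h)$ at $h=0$. The hypothesis $\theta=\theta_0$ is tested against local alternatives $P_{1/\sqrt n}$ with $\dot\theta(S)=\tau>0$. In particular, $\dot\theta$ is taken not to vanish identically.

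\subsection{Estimators and Assumptions}

Let $\bth=(\widehat\theta_{t_1},\dots,\widehat\theta_{t_K})^t$ be consistent RAL estimators of $\theta$, the $k$th being computed from the data available at time $t_k$. Asymptotic linearity means that
\begin{equation}\label{eq:AL}
U_n:=\sqrt n\,(\bth-\theta\mathbf 1)=\frac1{\sqrt n}\sum_{i=1}^n\bphi(X_i)+o_p(1),
\end{equation}
where the influence functions $\bphi=(\phi_1,\dots,\phi_K)^t$ have mean zero and finite covariance matrix $V$. Hence $U_n$ converges in distribution to $N(0,V)$.

We use regularity in its usual influence function form. By Le Cam's third lemma \citep[Example~6.7 and Lemma~25.14]{vaart1998}, a vector with an expansion of the form \eqref{eq:AL} under $P_0$ has the limit $N(\E(\bphi S),V)$ under $P_{1/\sqrt n}$. An asymptotically linear estimator with influence function $\phi$ is therefore regular if and only if
\begin{equation}\label{eq:reg}
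\E(\phi S)=\dot\theta(S)\quad\text{for every score }S.
\end{equation}

Let $\widehat\I_k=1/\widehat{\Var}(\widehat\theta_{t_k})$ be the estimated information, and let $\I_k^*=1/V_{kk}\in(0,\infty)$ be the inverse of the asymptotic variance. Condition~(1) of \citet{vbr2022} is
\begin{equation}\label{eq:info}
\widehat\I_k/n\pto\I_k^*
\quad\text{and}\quad
\{n\Var(\widehat\theta_{t_k})\}^{-1}\to\I_k^*,\qquad k=1,\dots,K.
\end{equation}
They also assume that the asymptotic covariance matrix $\boldsymbol\Sigma$ of the Wald statistics is consistently estimated by a covariance matrix $\widehat{\boldsymbol\Sigma}$. Since $\boldsymbol\Sigma_{jk}=V_{jk}(\I_j^*\I_k^*)^{1/2}$, the matrix $\widehat V$ with entries $n\widehat{\boldsymbol\Sigma}_{jk}(\widehat\I_j\widehat\I_k)^{-1/2}$ then satisfies $\widehat V\pto V$. The estimated covariance matrix of $\bth$ is $\widehat V/n$.

\section{Orthogonalizing by Minimizing over Nested Sets}\label{sec:GSD}

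\subsection{Method in Terms of Weights}\label{subsec:method}

At analysis $k$, \citet{vbr2022} choose $\lambda_1,\dots,\lambda_{k-1}$ to minimize the estimated variance of
\[
\widehat\theta_{t_k}-\sum_{j<k}\lambda_j(\widehat\theta_{t_k}-\widehat\theta_{t_j})=w^t\bth,
\qquad
w=\Big(\lambda_1,\dots,\lambda_{k-1},1-\sum_{j<k}\lambda_j,0,\dots,0\Big)^t .
\]
As the $\lambda_j$ vary, $w$ ranges over the affine set
\[
\Lambda_k=\{w\in\mathbb R^K: w^t\mathbf 1=1\text{ and the last $K-k$ entries of $w$ are }0\}.
\]
The advantage of this notation is that the objective no longer depends on $k$, while $\Lambda_1\subset\dots\subset\Lambda_K$. Their method reads as follows.
\begin{enumerate}
\item Let $\widehat w_k$ minimize $w^t\widehat Vw$ over $\Lambda_k$, and let $\widehat v_k$ be the minimum. Only the leading $k\times k$ block of $\widehat V$ enters.
\item Set $\widetilde\theta_{t_k}=\widehat w_k^t\bth$. Its estimated variance is $\widehat v_k/n$, and its information is $\widetilde\I_k=n/\widehat v_k$.
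\item Set $\widetilde Z_k=\widetilde\I_k^{1/2}(\widetilde\theta_{t_k}-\theta_0)$.
\end{enumerate}
Let $w_k$ and $v_k$ be defined as in Step~1 with $V$ in place of $\widehat V$. The minima exist because a nonnegative quadratic polynomial attains its infimum.

\subsection{Properties of the Resulting Estimators}\label{subsec:theorem}

We keep three conventions from the proof in \citet[Appendix~B]{vbr2022}.
\begin{enumerate}[(i)]
\item The true variance of an orthogonalized estimator is evaluated at the limiting weights, that is, as $\Var(w_k^t\bth)$.
\item If $V$ is singular, linearly dependent components are removed. Precisely, weight zero is imposed on each $\widehat\theta_{t_j}$ for which $\phi_j$ lies in the span of $\phi_1,\dots,\phi_{j-1}$.
\item Finite sample information at different analyses is compared using one covariance estimate $\widehat V$.
\end{enumerate}

\begin{theorem}[Van Lancker, Betz and Rosenblum]\label{th:main}
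Let $\widehat\theta_{t_1},\dots,\widehat\theta_{t_K}$ be consistent RAL estimators of $\theta$ that satisfy \eqref{eq:info}, and let $\widehat{\boldsymbol\Sigma}$ be consistent for $\boldsymbol\Sigma$. Then the following hold.
\begin{enumerate}[(a)]
\item Each $\widetilde\theta_{t_k}$ is consistent and RAL, with influence function $w_k^t\bphi$ and asymptotic variance $v_k>0$. We write $\widetilde\I_k^*=1/v_k$.
\item The sequence has independent increments: the variables $\sqrt n(\widetilde\theta_{t_k}-\theta)$ are jointly asymptotically normal, with covariance $v_k$ between analyses $j\le k$. The limit of $(\widetilde Z_1,\dots,\widetilde Z_K)$ is normal with covariances $(\widetilde\I_j^*/\widetilde\I_k^*)^{1/2}$ for $j\le k$. Its means are $0$ under the null hypothesis and $\tau(\widetilde\I_k^*)^{1/2}$ under the local alternatives.
\item The asymptotic variance of $\widetilde\theta_{t_k}$ is at most that of $\widehat\theta_{t_k}$.
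\item The analog of \eqref{eq:info} holds: $\widetilde\I_k/n\pto\widetilde\I_k^*$ and $\{n\Var(w_k^t\bth)\}^{-1}\to\widetilde\I_k^*$.
\item Both $\widetilde\I_k^*$ and, in every sample, $\widetilde\I_k$ are non-decreasing in $k$.
\end{enumerate}
\end{theorem}

Part (b) is what justifies standard stopping boundaries for the $\widetilde Z_k$. Convention (iii) matters only for the finite sample half of (e). For everything else, the proof allows a different consistent $\widehat V$ at each analysis. Convention (i) matters only for the second limit in (d). If the variance there is instead meant to include the randomness of $\widehat w_k$, then that limit is false in general, and true when $\widehat w_k$ is bounded (Appendix~\ref{app:conv}).

\section{Discussion}\label{sec:disc}

Table~\ref{tab:compare} lists what each argument uses for the main steps. The covariance calculation of \citet{tsiatis2025} is itself brief, and their theorem also covers other linear combinations and has a converse. To obtain Theorem~\ref{th:main} from it, however, one must solve the minimization, establish the identity for the generalized inverses, rescale the resulting statistics to estimators, and add an argument for estimated weights. Identity \eqref{eq:pyth} below, whose proof takes two sentences, replaces these four steps.

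\begin{table}[h]
\caption{\label{tab:compare}Tools used for the main steps.}
\centering\small
\begin{tabular}{p{2.7cm}p{3.3cm}p{3.4cm}p{2.6cm}}
\hline
Step & Van Lancker et al. & Tsiatis and Davidian & Appendix~\ref{app:proof}\\
\hline
Formula for the weights & Matrix derivative and inverse & Cauchy--Schwarz, generalized inverse & Not needed\\
Estimated weights & Taylor expansion & Theorem takes $V$ as known & \eqref{eq:pyth} at $w=\widehat w_k$\\
Independent increments & Expansion in the original increments & Identity for nested generalized inverses & \eqref{eq:pyth} at $w=w_j$\\
Precision & Cholesky factorization & Maximal noncentrality & \eqref{eq:pyth} at $w=e_k$\\
\hline
\end{tabular}
\end{table}

The proof does not use the fact that later estimators are based on more data. It is enough that later analyses have more combinations to choose from. Like the original theorem, it concerns fixed analysis times. We make no claim about the additional assumptions that \citet{vbr2022} impose for information adaptive timing.

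\appendix

\section{Proof of Theorem 1}\label{app:proof}

Until the last subsection, let $V$ be nonsingular. Then $\|w\|^2=w^tVw$ defines a norm, and $v_k=\|w_k\|^2>0$ because $0\notin\Lambda_k$. For $w\in\Lambda_k$ the whole line $w_k+s(w-w_k)$ lies in $\Lambda_k$, so the quadratic $s\mapsto\|w_k+s(w-w_k)\|^2$ is smallest at $s=0$ and has no linear term. Setting $s=1$ gives Pythagoras' identity
\begin{equation}\label{eq:pyth}
\|w\|^2=v_k+\|w-w_k\|^2\qquad\text{for all }w\in\Lambda_k .
\end{equation}

\subsection*{Consistency, Asymptotic Linearity and Regularity}

Let $\varepsilon_n=\max_{\|w\|=1}|w^t(\widehat V-V)w|$, so that $\varepsilon_n\pto0$. By \eqref{eq:pyth} at $w=\widehat w_k$ and the minimality of $\widehat v_k=\widehat w_k^t\widehat V\widehat w_k$,
\begin{equation}\label{eq:sandwich}
(1-\varepsilon_n)\big(v_k+\|\widehat w_k-w_k\|^2\big)\;\le\;\widehat v_k\;\le\;w_k^t\widehat Vw_k\;\le\;(1+\varepsilon_n)v_k .
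\end{equation}
Hence $\widehat w_k\pto w_k$ and $\widehat v_k\pto v_k$. Since $\widehat w_k^t\mathbf 1=1$ and $U_n=O_p(1)$,
\begin{equation}\label{eq:ALnew}
\sqrt n(\widetilde\theta_{t_k}-\theta)=\widehat w_k^tU_n=\frac1{\sqrt n}\sum_{i=1}^nw_k^t\bphi(X_i)+o_p(1).
\end{equation}
Thus $\widetilde\theta_{t_k}$ is consistent and asymptotically linear, with asymptotic variance $\|w_k\|^2=v_k$. It is regular by \eqref{eq:reg}, because $\E(w_k^t\bphi\,S)=w_k^t\mathbf 1\,\dot\theta(S)=\dot\theta(S)$. This proves (a).

\subsection*{Independent Increments}

For $j\le k$ we have $w_j\in\Lambda_j\subset\Lambda_k$. At $w=w_j$, identity \eqref{eq:pyth} reads $v_j=v_k+(v_j-2w_j^tVw_k+v_k)$, that is,
\[
w_j^tVw_k=v_k .
\]
By \eqref{eq:ALnew} and the central limit theorem, these are the covariances of the joint normal limit. Dividing by $\widehat v_j^{1/2}$ and $\widehat v_k^{1/2}$ turns them into $(v_k/v_j)^{1/2}=(\widetilde\I_j^*/\widetilde\I_k^*)^{1/2}$. Under the local alternatives, Le Cam's third lemma leaves the covariances unchanged and moves the limiting mean of $\widetilde Z_k$ to $\E(w_k^t\bphi\,S)/v_k^{1/2}=\tau/v_k^{1/2}$. This proves (b).

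\subsection*{No Loss of Efficiency}

The $k$th coordinate vector $e_k$ lies in $\Lambda_k$, and \eqref{eq:pyth} at $w=e_k$ gives $V_{kk}\ge v_k$. This proves (c).

\subsection*{Convergence of the Information}

The first limit in (d) is $\widehat v_k\pto v_k$, shown above. For the second, recall that $\liminf\Var(T_n)\ge\Var(T)$ whenever $T_n$ converges in distribution to $T$. (This is the portmanteau lemma \citep[Lemma~2.2]{vaart1998} applied to $\Var(T_n)=\frac12\E(T_n-T_n')^2$, with $T_n'$ an independent copy.) Take $T_n=U_{n,j}\pm U_{n,l}$. The variances of $U_{n,j}$ and $U_{n,l}$ converge to $V_{jj}$ and $V_{ll}$ by \eqref{eq:info}, so
\[
\liminf\{\pm\Cov(U_{n,j},U_{n,l})\}\ge\pm V_{jl}
\]
for both signs. Therefore $\Var(U_n)\to V$, and $n\Var(w_k^t\bth)\to w_k^tVw_k=v_k$. This proves (d).

\subsection*{Monotonicity of the Information}

A minimum over a larger set is no larger, so $v_k$ and $\widehat v_k$ are non-increasing in $k$. This proves (e).

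\subsection*{Singular Covariance Matrix}

Under convention (ii), each $\Lambda_k$ is intersected with the subspace $L$ of vectors that vanish at the removed positions. These sets are still affine and nested, and they contain $e_1$. The retained influence functions are linearly independent, so $\|\cdot\|$ is a norm on $L$. The proof above therefore applies within $L$, except for (c) when $k$ is a removed position. In that case $\phi_k=a^t\bphi$ for some $a\in L$ supported on positions before $k$. Multiplying by a score with $\dot\theta(S)\neq0$ and using \eqref{eq:reg} gives $a^t\mathbf 1=1$. So $a\in\Lambda_k$, and \eqref{eq:pyth} at $w=a$ gives $V_{kk}=\|a\|^2\ge v_k$. \hfill$\square$

\section{Additional Results on the Three Conventions}\label{app:conv}

\subsection{Examples Showing That the Conventions Are Needed}

Consider a trial with known 1:1 randomization and $K=2$, in which the entry time $E$, a baseline variable $W$, the arm $A$ and the outcome $Y$ are all observed by time $t_1$. Let $\theta=\E(Y\mid A=1)-\E(Y\mid A=0)$ and
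\[
\widehat\theta_{t_1}=\frac2n\sum_{i=1}^n(2A_i-1)Y_i,\qquad D=\frac1n\sum_{i=1}^n(2A_i-1)W_i .
\]
Both $\widehat\theta_{t_1}$ and $\widehat\theta_{t_1}+D$ are unbiased sample means, and are RAL. Under $P_0$ let the four variables be independent, with $E$ uniform on $[0,1]$, $W\sim N(0,1)$ and $Y\sim N(0,1/4)$, and take $\theta_0=0$. Then $\sqrt n\,\widehat\theta_{t_1}$ and $\sqrt n\,D$ are standard normal, and independent of each other and of $E_1$. Define the positive definite matrix
\[
M_n=\begin{pmatrix}1&1-n^{-1}\\ 1-n^{-1}&(1-n^{-1})^2+n^{-2}\end{pmatrix}.
\]
For $w=(1-s,s)^t$ we have $w^tM_nw=(1-s/n)^2+(s/n)^2$, whose minimum $1/2$ is attained at $s=n/2$.

\medskip\noindent\textbf{Convention (i).} Let $\widehat\theta_{t_2}=\widehat\theta_{t_1}+D$, so that $V=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$, $w_2=e_1$ and $v_2=1$. Let $\widehat V=M_n$ if $E_1\le1/n$, and $\widehat V=V$ otherwise. All hypotheses of Theorem~\ref{th:main} hold. However, $\widetilde\theta_{t_2}=\widehat\theta_{t_1}+(n/2)D\,1\{E_1\le1/n\}$, so $n\Var(\widetilde\theta_{t_2})=1+n/4\to\infty$.

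\medskip\noindent\textbf{Convention (ii).} Let $\widehat\theta_{t_2}=\widehat\theta_{t_1}$. Then $V=\mathbf 1\mathbf 1^t$, and $\widehat V=M_n$ is consistent. If nothing is removed, then $\widetilde\theta_{t_2}=\widehat\theta_{t_1}$ and $\widehat v_2=1/2$, so $\widetilde Z_2\sim N(0,2)$.

\medskip\noindent\textbf{Convention (iii).} Let $\widehat\theta_{t_2}=\widehat\theta_{t_1}+D$. Estimate the covariance matrix by $V$ at the first analysis and by $(1+n^{-1})V$ at the second. Then $\widetilde\I_2=n/(1+n^{-1})<n=\widetilde\I_1$.

\subsection{Variance Including the Randomness of the Weights}

The first example depends on weights that are occasionally very large. Without such weights, convention (i) can be dropped.

\begin{proposition}
Under the hypotheses of Theorem~\ref{th:main}, suppose that the Euclidean length $|\widehat w_k|$ is bounded by a constant not depending on $n$. Then $\{n\Var(\widetilde\theta_{t_k})\}^{-1}\to\widetilde\I_k^*$.
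\end{proposition}

The condition holds, for example, if the eigenvalues of $\widehat V$ stay in a fixed interval $[c,C]$ with $c>0$, since then $c|\widehat w_k|^2\le\widehat v_k\le\widehat V_{11}\le C$.

\medskip\noindent\textit{Proof.} We use two standard facts about a sequence $T_n$ that converges in distribution to $T$ \citep[Theorems~3.5 and~3.6]{billingsley1999}. Uniform integrability implies $\E T_n\to\E T$, and the converse holds for nonnegative integrable variables.

Fix $j$, and discard the finitely many $n$ for which $\Var(U_{n,j})$ is not finite. Both $U_{n,j}$ and, by \eqref{eq:info} and Chebyshev's inequality, $U_{n,j}-\E U_{n,j}$ are $O_p(1)$. So $\E U_{n,j}$ is bounded, and hence so is $\E U_{n,j}^2$. The first fact gives $\E U_{n,j}\to0$, and then \eqref{eq:info} gives $\E U_{n,j}^2\to V_{jj}$. By the second fact, $U_{n,j}^2$ is uniformly integrable. The same is therefore true of $n(\widetilde\theta_{t_k}-\theta)^2\le|\widehat w_k|^2|U_n|^2$. The first two moments of $\sqrt n(\widetilde\theta_{t_k}-\theta)$ thus converge to those of its limit $N(0,v_k)$. \hfill$\square$

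\begin{thebibliography}{99}

\bibitem[Bates and Granger(1969)]{bates1969}
Bates, J.~M. and C.~W.~J. Granger (1969). The combination of forecasts. \emph{Operational Research Quarterly} 20, 451--468.

\bibitem[Billingsley(1999)]{billingsley1999}
Billingsley, P. (1999). \emph{Convergence of Probability Measures} (2nd ed.). Wiley.

\bibitem[Hausman(1978)]{hausman1978}
Hausman, J.~A. (1978). Specification tests in econometrics. \emph{Econometrica} 46, 1251--1271.

\bibitem[Jennison and Turnbull(1997)]{jennison1997}
Jennison, C. and B.~W. Turnbull (1997). Group-sequential analysis incorporating covariate information. \emph{Journal of the American Statistical Association} 92, 1330--1341.

\bibitem[Kim and Tsiatis(2020)]{kim2020}
Kim, K. and A.~A. Tsiatis (2020). Independent increments in group sequential tests: a review. \emph{SORT} 44, 223--264.

\bibitem[Lan and DeMets(1983)]{lan1983}
Lan, K.~K.~G. and D.~L. DeMets (1983). Discrete sequential boundaries for clinical trials. \emph{Biometrika} 70, 659--663.

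\bibitem[Lavancier and Rochet(2016)]{lavancier2016}
Lavancier, F. and P. Rochet (2016). A general procedure to combine estimators. \emph{Computational Statistics \& Data Analysis} 94, 175--192. Numbering as in arXiv:1401.6371.

\bibitem[Rao(1973)]{rao1973}
Rao, C.~R. (1973). \emph{Linear Statistical Inference and Its Applications} (2nd ed.). Wiley.

\bibitem[Scharfstein et~al.(1997)]{scharfstein1997}
Scharfstein, D.~O., A.~A. Tsiatis, and J.~M. Robins (1997). Semiparametric efficiency and its implication on the design and analysis of group-sequential studies. \emph{Journal of the American Statistical Association} 92, 1342--1350.

\bibitem[Tsiatis and Davidian(2025)]{tsiatis2025}
Tsiatis, A.~A. and M. Davidian (2025). Independent increments and group sequential tests. arXiv:2506.15599.

\bibitem[van~der Vaart(1998)]{vaart1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

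\bibitem[Van~Lancker et~al.(2022)]{vbr2022}
Van~Lancker, K., J. Betz, and M. Rosenblum (2022). Combining covariate adjustment with group sequential, information adaptive designs to improve randomized trial efficiency. arXiv:2201.12921.

\end{thebibliography}

\end{document}
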